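# Quantum Relaying Beyond Pauli Noise: From a Linear to a Logarithmic Capacity Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay observes the i.i.d. unitary errors acting on a $d$-dimensional quantum channel and assists the receiver over a link of rate $R_0$. In the Pauli models of Ilin and Pereg, capacity grows by one unit per relay bit up to the noiseless limit. We determine how far this linear law extends. For the entanglement-assisted capacity with a classical link, it holds at all rates if and only if the errors, taken up to phases, are orthogonal in the trace inner product. For Haar-distributed errors, the growth is logarithmic. With a classical link and $2d\le R_0\le d^2$, the quantum capacity is $\log(R_0/d)$ up to an additive triple-logarithmic term. With a quantum link and $1\le R_0\le d^2$, it is $\frac12\log R_0$ up to $O(\log\log 2d)$. Up to these terms, no distribution of unitary errors is worse. For Haar errors and large $d$, one qubit per channel use costs $\Theta(d)$ relay bits but only $O(\log d)$ relay qubits, although the relay's knowledge is classical.

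## I. Introduction

A random unitary error can be undone by anyone who knows which unitary occurred. Teleportation relies on this fact, as does error correction with a helper in the environment [2], [3]. When the helper's link is rate-limited, the question becomes how much capacity each of its bits buys.

The classical version is a channel with rate-limited state information at the decoder [4], or a primitive relay channel whose relay observes the noise. Aleksic, Razaghi and Yu [5] solved a modulo-sum class, and Tandon and Ulukus [6] gave a general upper bound. Ilin and Pereg [1] recently introduced quantum models with Pauli errors. They found the quantum capacity for dephasing, and the entanglement-assisted capacity for independent flips and for depolarizing noise. Each grows with unit slope in $R_0$ until it saturates. They asked what happens beyond Pauli noise.

We first show that, for the entanglement-assisted capacity, this law characterizes orthogonal errors. We then identify the worst noise, up to lower-order terms. Haar-distributed errors and uniform Pauli errors both give the completely depolarizing channel when the relay is silent, but they behave very differently otherwise. For $R_0=d^\gamma$ with fixed $0<\gamma\le2$, the fraction of the noiseless capacity attained as $d\to\infty$ is as follows, both for quantum and for entanglement-assisted communication.

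| Errors | Relay link | Fraction attained |
|---|---|---|
| Uniform generalized Pauli | classical | $1$ |
| Haar | classical | $\max\{0,\gamma-1\}$ |
| Haar | quantum | $\gamma/2$ |

The main work is in the converses. For Haar errors, the converse argument of [1] gives only the bound $R_0$, which is trivial once $R_0\ge 2\log d$.

The closest earlier results concern a single unknown transformation. They include bounded-size reference frames [7], the program cost of unitaries and isometries [8]–[10], and the weakness of classical advice about a Haar-random state [11]. Coherent protocols that emulate or invert a map on a small subspace are known to avoid the cost of tomography [12], [13]. These results do not give capacity converses. A code may choose any subspace of $n$ channel inputs and correct residual errors, and the relay may describe all $n$ errors jointly.

For the classical link, we handle such codes through a moment comparison that tensorizes, and then apply the usual high-moment union bound (see [16]). For the quantum link, we apply the program-recycling argument of Yang, Renner and Chiribella [9] to a block decoder. This reduces the problem to communication without a shared reference frame [15]. The matching scheme uses density-matrix exponentiation [14], in the spirit of [12].

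Section II states the results, Section III gives the coding schemes, and Section IV proves the converses. Section V discusses what remains open.

## II. Main Results

Notation follows [17], and logarithms are in base 2. We write $\Phi$ for a maximally entangled state and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Conditioning a quantum entropy on a classical variable means averaging over that variable.

Fix $d\ge2$ and a probability measure $\mu$ on $\mathrm U(d)$. Alice's $i$th input $A_i$ undergoes a unitary $U_i$ and reaches Bob as $B_i$, where $U_1,\dots,U_n$ are i.i.d. with law $\mu$. The relay observes $U^n$ and shares no entanglement with anyone.

- Over a *classical link*, it sends Bob a message $S_0$ taking at most $2^{nR_0}$ values.
- Over a *quantum link*, it sends him a state $\omega^{U^n}$ of a system $W$ of dimension at most $2^{nR_0}$.

A quantum code of rate $Q$ transmits half of a state $\Phi$ of Schmidt rank $N=2^{nQ}$. Its fidelity is averaged over $U^n$. For the classical link, $C_{\rm Q}(R_0)$ is the quantum capacity, and $C_{\rm EA}(R_0)$ is the classical capacity with unlimited entanglement between Alice and Bob. A superscript ${\rm q}$ indicates the quantum link. For either link, superdense coding gives $2C_{\rm Q}\le C_{\rm EA}\le2\log d$.

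### A. The Range of the Linear Law

The Choi state $J_U=(\mathbb 1\otimes U)\Phi(\mathbb 1\otimes U^\dagger)$ determines $U$ up to a phase. Let $H(\mu)$ be the Shannon entropy of the random variable $J_U$ if it is discrete, and $\infty$ otherwise. Call $\mu$ *orthogonal* if, up to phases, it is concentrated on unitaries $\{E_s\}$ with $\mathrm{Tr}(E_s^\dagger E_t)=0$ for $s\ne t$.

**Theorem 1.** Consider the classical link and any $\mu$.

(a) The conditions $C_{\rm Q}(R_0)=\log d$, $\;C_{\rm EA}(R_0)=2\log d$, and $R_0\ge H(\mu)$ are equivalent.

(b) The identity
$$C_{\rm EA}(R_0)=\min\{2\log d,\;C_{\rm EA}(0)+R_0\}\tag{1}$$
holds for all $R_0\ge0$ if and only if $\mu$ is orthogonal.

For example, the qubit depolarizing channel of [1] also arises from applying a Haar unitary with probability $q>0$. In that realization, no finite relay rate attains the noiseless capacity.

### B. Haar Noise With a Classical Link

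**Theorem 2.** Let $r=R_0/d$. If $\mu$ is the Haar measure, then
$$C_{\rm Q}(R_0)\le\min\{3\sqrt r,\;\log(2+r)+\log e\},\tag{2}$$
$$C_{\rm EA}(R_0)\le\min\{c\,r\log d,\;2\log(1+r\log d)+c\},\tag{3}$$
where $c$ is an absolute constant. At rates above the bound (2), the fidelity decays exponentially in $n$, even if Alice also receives $S_0$ before encoding.

For every $\mu$,
$$C_{\rm Q}(R_0)\ge\tfrac1{40}\min\{r,1\},\tag{4}$$
and, if $r\ge2$,
$$C_{\rm Q}(R_0)\ge\min\{\log d,\;\log r-\log\log(9\log r)\}-4.\tag{5}$$

Thus the quantum capacity for Haar noise vanishes as $d\to\infty$ exactly when $R_0=o(d)$. Between $R_0=d$ and $R_0=d^2$, each further qubit requires roughly doubling the relay rate.

### C. Haar Noise With a Quantum Link

**Theorem 3.** If $\mu$ is the Haar measure, then in every dimension
$$2C^{\rm q}_{\rm Q}(R_0)\le C^{\rm q}_{\rm EA}(R_0)\le\log(2+R_0).\tag{6}$$
For every $\mu$ and every integer $2\le K\le d$, a relay rate $R_0\ge20K^2\log K\log(2d)$ gives $C^{\rm q}_{\rm Q}(R_0)\ge\log K-3$. Consequently, for $R_0>0$,
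$$C^{\rm q}_{\rm Q}(R_0)\ge\min\{\log d,\;\tfrac12\log R_0-\log\log(2d)\}-7.\tag{7}$$

For $d\ge16$, the choice $K=16$ transmits one qubit per use with $O(\log d)$ relay qubits. By (2), a classical link needs at least $d/9$ bits for the same task under Haar noise. The table in Section I follows from Theorems 1–3.

## III. Achievability Proof

### A. Lossless Description

If $R_0>H(\mu)$, the relay compresses the errors losslessly, up to phases, and Bob inverts them. Hence $C_{\rm Q}=\log d$, which implies $C_{\rm EA}=2\log d$. If $R_0=H(\mu)>0$, apply this scheme to a fraction of the channel uses arbitrarily close to one. If $H(\mu)=0$, no relay is needed.

### B. Classical Link

This scheme and the next turn each channel use into a channel on $\mathbb C^K$ with some entanglement fidelity $1-\varepsilon$, and then apply an outer quantum code. Coherent information is convex in the state and invariant under local unitaries. Twirling the Choi state to an isotropic state therefore shows that the coherent information is at least
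$$\log K-h_2(\varepsilon)-\varepsilon\log(K^2-1),\tag{8}$$
where $h_2$ is the binary entropy. This rate is achievable by the quantum capacity theorem [17]. It is at least $\log K-3$ when $\varepsilon\le1/\log K$.

*1) Encoding.* Alice uses only the first $K$ basis vectors. The error then acts as the isometry $\Gamma:\mathbb C^K\to\mathbb C^d$ formed by the first $K$ columns of $U$.

*2) Relay encoding.* The normalized isometries $\Gamma/\sqrt K$ lie on the unit sphere of $\mathbb R^{2dK}$. For $0<\delta\le1$, a maximal $\delta$-separated set of them has at most $(3/\delta)^{2dK}$ elements, by the volume bound. The relay names the nearest element $\widehat\Gamma/\sqrt K$, at rate at most $dK\log(9/\delta^2)$.

*3) Decoding.* Bob applies a channel that has $\widehat\Gamma^\dagger$ as a Kraus operator. The entanglement fidelity is at least
$$K^{-2}|\mathrm{Tr}\,\widehat\Gamma^\dagger\Gamma|^2\ge(1-\delta^2/2)^2\ge1-\delta^2 .$$

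For $K=2$ and $\delta^2=0.1$, the relay rate is below $13d$ and (8) exceeds $0.37$. Time sharing gives (4).

For (5), let $x=r/\log(9\log r)$. The bound is trivial if $x<2$. Otherwise take $K=\min\{d,\lfloor x\rfloor\}$ and $\delta^2=1/\log K$. Since $K\le r$, the relay rate is at most $dK\log(9\log K)\le R_0$. Also $\log K-3\ge\min\{\log d,\log x\}-4$, as required.

### C. Quantum Link

*1) Encoding.* Alice encodes as above.

*2) Relay encoding.* On $\mathbb C^K\oplus\mathbb C^d$, let $\Pi$ project onto the span of the $K$ orthonormal vectors $(|a\rangle\oplus(-\Gamma|a\rangle))/\sqrt2$. The relay sends $m=\lfloor20K^2\log K\rfloor$ copies of $\sigma=\Pi/K$. This takes at most $m\log(2d)$ qubits.

*3) Decoding.* The unitary $e^{-i\pi K\sigma}=\mathbb 1-2\Pi$ maps $0\oplus\Gamma\psi$ to $\psi\oplus0$, so it corrects the error. Bob approximates it by the method of [14]. With $\mathsf S$ the swap operator, compare the channels
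$$\rho\mapsto\mathrm{Tr}_2\big[e^{-it\mathsf S}(\rho\otimes\sigma)e^{it\mathsf S}\big],\qquad \rho\mapsto e^{-it\sigma}\rho e^{it\sigma}.$$
They agree to first order at $t=0$, and their second derivatives have diamond norm at most $4$. Hence they differ by at most $4t^2$.

Bob applies the first channel $m$ times with $t=\pi K/m$, for a total diamond-norm error of at most $4\pi^2K^2/m$. He then applies any channel into $\mathbb C^K$ that acts as the identity on the first summand. Thus
$$\varepsilon\le2\pi^2K^2/m\le1/\log K,$$
and the rate $\log K-3$ is achievable.

To obtain (7), take $K=\min\{d,\lfloor x\rfloor\}$ with $x=\sqrt{R_0/20}\,/\log(2d)$. The bound is again trivial if $x<2$.

## IV. Converse Proof

### A. Sending Quantum Information

We prove (2) by comparing a Haar error with a useless channel, which measures its input and emits an independent random pure state. For an integer $p\ge1$, set $l=\min\{p,d\}$ and
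$$b=\Big(\prod_{j=0}^{l-1}(d-j)\Big)^{1/l},\qquad \kappa_p=b^{-p}\prod_{j=0}^{p-1}(d+j).$$

**Lemma 1.** Let $\psi=\sum_{a=1}^d\sqrt{P(a)}\,|a\rangle\otimes\psi_a\in\mathbb C^d\otimes\mathcal H$, where $P$ is a probability vector, the $\psi_a$ are unit vectors, and $\mathcal H$ is finite-dimensional. For every linear map $L$ from $\mathbb C^d\otimes\mathcal H$ to a finite-dimensional Hilbert space,
$$\mathbb E_U\|L(U\otimes\mathbb 1)\psi\|^{2p}\le\kappa_p\sum_aP(a)\,\mathbb E_v\|L(v\otimes\psi_a)\|^{2p},$$
where $U$ is Haar distributed and $v$ is a uniform unit vector in $\mathbb C^d$.

*Proof.* Let $\lambda$ range over the partitions of $p$ with at most $d$ rows. Let $s_\lambda$ be the corresponding character of $\mathrm{GL}(d)$, and $f_\lambda$ the dimension of the corresponding representation of the symmetric group. Schur–Weyl duality and the hook-content formula [18] give, for any $d\times d$ matrix $Z$,
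$$(\mathrm{Tr}\,Z)^p=\sum_\lambda f_\lambda s_\lambda(Z),\qquad s_\lambda(\mathbb 1)=\frac{f_\lambda}{p!}\prod_{(i,j)\in\lambda}(d+j-i).$$
A column of height $h\le l$ contributes at least $d(d-1)\cdots(d-h+1)\ge b^h$ to the product. Hence $s_\lambda(\mathbb 1)\ge f_\lambda b^p/p!$. By Schur orthogonality,
$$\mathbb E|\mathrm{Tr}\,ZU|^{2p}=\sum_\lambda f_\lambda^2\,\frac{s_\lambda(ZZ^\dagger)}{s_\lambda(\mathbb 1)}\le\frac{p!}{b^p}\,(\mathrm{Tr}\,ZZ^\dagger)^p.\tag{9}$$

Suppose first that $L$ is scalar-valued, and write $L(v\otimes\psi_a)=\langle t_a|v\rangle$. Then $L(U\otimes\mathbb 1)\psi=\mathrm{Tr}\,ZU$ for $Z=\sum_a\sqrt{P(a)}|a\rangle\langle t_a|$. By convexity,
$$(\mathrm{Tr}\,ZZ^\dagger)^p=\Big(\sum_aP(a)\|t_a\|^2\Big)^p\le\sum_aP(a)\|t_a\|^{2p}.$$
The claim now follows from (9) and the identity $\mathbb E|\langle t|v\rangle|^{2p}=p!\,\|t\|^{2p}/\prod_{j<p}(d+j)$.

For general $L$, apply the scalar case to $\langle g|L$, where $g$ is a standard complex Gaussian vector. Then average over $g$, using $\mathbb E|\langle g|w\rangle|^{2p}=p!\,\|w\|^{2p}$. ∎

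**Lemma 2.** Fix an encoder and a decoder $\mathcal D$ for an $N$-dimensional system, neither depending on the errors. Let $F(U^n)$ be their entanglement fidelity given $U^n$. For i.i.d. Haar errors,
$$\mathbb E\,F(U^n)^p\le\kappa_p^{\,n}N^{-(p+1)}.$$

*Proof.* Let $M$ be the reference system. Purify the encoded state and expand it in the input basis:
$$\psi=\sum_{a^n}\sqrt{P(a^n)}\,|a^n\rangle\otimes\psi_{a^n}.$$
There is a fixed linear map $L$ with $F(U^n)=\|L(U_1\otimes\dots\otimes U_n\otimes\mathbb 1)\psi\|^2$.

Apply Lemma 1 to $U_1,\dots,U_n$ in turn. At step $i$, condition on $a^{i-1}$, on $v_1,\dots,v_{i-1}$ and on $U_{i+1},\dots,U_n$, and absorb these vectors and unitaries into $L$. This gives
$$\mathbb E F^p\le\kappa_p^{\,n}\,\mathbb E_{v^n}\sum_{a^n}P(a^n)\,\langle\Phi|\varphi_{a^n}\otimes\mathcal D(v^n)|\Phi\rangle^p .$$
Here $\varphi_{a^n}$ is the marginal of $\psi_{a^n}$ on $M$, and $v^n$ denotes the product state of the $v_i$.

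A product state has overlap at most $1/N$ with $\Phi$. Moreover $\sum_{a^n}P(a^n)\varphi_{a^n}=\mathbb 1/N$, so the overlap averages to $N^{-2}$. The sum is therefore at most $N^{-(p-1)}N^{-2}$. ∎

Now consider any relay code. Each value $s$ of $S_0$ selects a decoder, and possibly an encoder. Let $F_s$ be the fidelity function of this pair, defined for all $U^n$. The code's fidelity $\bar F$ is at most $\mathbb E\max_sF_s$, so
$$\bar F^{\,p}\le\sum_s\mathbb EF_s^p\le2^{\,n\left(R_0+\log\kappa_p-(p+1)Q\right)}.\tag{10}$$
In particular, $\bar F$ decays exponentially whenever $Q>Q_p:=(R_0+\log\kappa_p)/p$.

It remains to estimate $\kappa_p$. We claim that $\ln(d/b)\le(l-1)/d$, which is clear for $l=1$. Since $-\ln(1-j/d)/j$ increases with $j$, for $l\ge2$ we have
$$\frac{l\ln(d/b)}{l(l-1)/2}=\frac{-\sum_{j<l}\ln(1-j/d)}{\sum_{j<l}j}\le\frac{\ln(d^d/d!)}{d(d-1)/2}\le\frac2d,$$
where the last step uses $d^d/d!\le e^{d-1}$. This proves the claim.

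For $x>0$, choose $p=\lfloor xd\rfloor+1$. The claim and the arithmetic–geometric mean inequality give
$$Q_p\le\frac rx+\log\Big(1+\frac x2\Big)+\min\{1,x\}\log e .$$
For $r>0$, the choice $x=r$ yields at most $\log(2+r)+\log e$. The choice $x=\frac23\sqrt r$ yields at most $(\frac32+\log e)\sqrt r\le3\sqrt r$. For $r=0$, use $Q_1=0$. This proves (2) and its strong converse. ∎

### B. Entanglement-Assisted Communication

The next lemma adapts the single-letterization of [5], [6], and gives Bob free side information $G_i$.

**Lemma 3.** Consider an entanglement-assisted code for the classical link, with rate $R$ and error probability $\varepsilon$. Let $\rho_i$ be the average state of $A_i$, and let $X_i$ purify it. Let $G_i$ be any measurable function of $U_i$, and set $V_i=(S_0,U^{i-1},G_{i+1}^n)$. Then
$$(1-\varepsilon)nR-1\le\sum_{i=1}^nI(X_iV_i;B_i|G_i),\qquad\sum_{i=1}^nI(V_i;U_i|G_i)\le nR_0 .$$

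*Proof.* Let $M$ be the message and $T$ Bob's share of the entanglement. They are independent of each other and of $(S_0,U^n)$. By Fano's inequality and data processing,
$$(1-\varepsilon)nR-1\le I(M;B^n|TS_0G^n)\le\sum_i\big[H(B_i|G_i)-H(B_i|MTB^{i-1}S_0G^n)\big].$$
The systems $MTA^{i-1}$ can be generated from $X_i$, and $B^{i-1}G^{i-1}$ can then be generated using $U^{i-1}$. Hence the last entropy is at least $H(B_i|X_iV_iG_i)$, which proves the first inequality.

Independence of the errors gives $I(V_i;U_i|G_i)=I(S_0;U_i|U^{i-1}G^n)$. These terms sum to $I(S_0;U^n|G^n)\le nR_0$. ∎

To prove (3), we use three known facts.

* **(F1)** There is an absolute constant $c_0$ such that every law $\nu$ on $\mathrm U(m)$ has a coupling $U'\sim\nu$, $U''\sim\mathrm{Haar}$ with $\mathbb E\|U'-U''\|_2^2\le c_0D(\nu\|\mathrm{Haar})/m$. This is the log-Sobolev inequality of [19] combined with the theorem of Otto and Villani [20].
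* **(F2)** If random unit vectors $x,y$ have mean states $\omega,\bar\omega$, then $\|\sqrt\omega-\sqrt{\bar\omega}\|_2^2\le2\,\mathbb E\|x-y\|^2$. This is the Araki–Yamagami inequality $\||Z|-|Z'|\|_2\le\sqrt2\|Z-Z'\|_2$ [21], applied to the maps $\phi\mapsto\langle x|\phi\rangle$ and $\phi\mapsto\langle y|\phi\rangle$ into $L^2$.
* **(F3)** If $\mathrm{supp}\,\omega\subseteq\mathrm{supp}\,\bar\omega$ and the nonzero eigenvalues of $\bar\omega$ are at least $\beta$, then, in nats, $D(\omega\|\bar\omega)\le(2+\ln\frac1\beta)\|\sqrt\omega-\sqrt{\bar\omega}\|_2^2$ (see [22]). This follows by expanding in the two eigenbases and using $t\ln t-t+1\le(2+\max\{0,\ln t\})(\sqrt t-1)^2$.

Let $\mu$ be the Haar measure, and fix an integer $0\le K\le d/2$. Let $G_i$ be the restriction of $U_i$ to the span of the $K$ leading eigenvectors of $\rho_i$. We now drop the index $i$.

For a fixed law of $(U,V,G)$, the quantity $I(XV;B|G)=H(B|G)-H(B|XVG)$ is nonnegative and concave in $\rho$. Indeed, for each channel conditioned on $(V,G)$, the term $-H(B|X)$ is the entropy of $B$ conditioned on that channel's environment. At the cost of a factor $d/(d-1)$, we may therefore replace $\rho$ by $(1-\frac1d)\rho+\mathbb 1/d^2$. All eigenvalues are now at least $d^{-2}$, and those after the $K$th are at most $1/(K+1)$.

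Using $G$, Bob can rotate his output so that the error becomes $\mathbb 1_K\oplus U'$, where $U'$ is Haar distributed on $\mathrm U(d-K)$ and independent of $G$. The mean state of $XB$ is then
$$\bar\omega=|\psi_{\rm top}\rangle\langle\psi_{\rm top}|+\rho_{\rm tail}\otimes\frac{\mathbb 1_{d-K}}{d-K}.$$
Here $\psi_{\rm top}$ consists of the first $K$ Schmidt terms of the purification, and $\rho_{\rm tail}$ is the marginal on $X$ of the remaining terms. Let $\omega$ be the state of $XB$ given $(V,G)$. Since $X$ is independent of $(V,G)$,
$$I(XV;B|G)=I(X;B)_{\bar\omega}+\mathbb E\,D(\omega\|\bar\omega).\tag{11}$$

The first term is zero if $K=0$. Otherwise it is at most $h_2(w)+2w\log K\le\log(K^2+1)$, where $w=\|\psi_{\rm top}\|^2$.

For the second term, $\omega$ is supported within the support of $\bar\omega$, whose nonzero eigenvalues are at least $d^{-3}$. Couple the posterior law of $U'$ to the Haar measure by (F1). The two resulting pure states of $XB$ have squared distance at most $\|U'-U''\|_2^2/(K+1)$. By (F2) and (F3),
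$$\mathbb E\,D(\omega\|\bar\omega)\le\frac{2c_0(2+3\ln d)}{(d-K)(K+1)}\,I(V;U|G).$$

Substituting into Lemma 3, and writing $y=r\log d$, we obtain
$$C_{\rm EA}(R_0)\le\frac d{d-1}\Big[\log(K^2+1)+\frac{c_1y}{K+1}\Big]$$
for an absolute constant $c_1$. The choice $K=0$ gives the first bound in (3). If $y\le d/2$, the choice $K=\lfloor y\rfloor$ gives the second, because $\log(K^2+1)/(d-1)\le2$. If $y>d/2$, the second bound follows from $C_{\rm EA}\le2\log d$. ∎

### C. The Linear Law

*Proof of Theorem 1(a).* By Section III-A, it suffices to show that $C_{\rm EA}(R_0)=2\log d$ implies $R_0\ge H(\mu)$. Use Lemma 3 with constant $G_i$. The deficit of coordinate $i$ is a sum of three nonnegative terms:
$$2\log d-I(X_iV_i;B_i)=[\log d-H(B_i)]+[\log d-H(\rho_i)]+H(X_iB_i|V_i).$$
For every $\eta\in(0,1)$, some code has average deficit at most $\eta^2$. At least $(1-\eta)n$ coordinates then have deficit at most $\eta$. One of them also satisfies $I(V_i;U_i)\le R_0/(1-\eta)$. For that coordinate, write $J=J_{U_i}$ and $\widehat J=\mathbb E[J|V_i]$.

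As $\eta\to0$, the state $\rho_i$ tends to $\mathbb 1/d$, so its canonical purification tends to $\Phi$. Since $H(X_iB_i|V_i)\le\eta$, uniform continuity of entropy gives $\mathbb EH(\widehat J)\to0$. Consequently,
$$\mathbb E\|J-\widehat J\|_2^2=1-\mathbb E\,\mathrm{Tr}\,\widehat J^{\,2}\le\mathbb EH(\widehat J)\to0 .$$
Thus the pair of classical, matrix-valued random variables $(J,\widehat J)$ converges in law to $(J,J)$. Mutual information is lower semicontinuous under weak convergence, so
$$H(\mu)=I(J;J)\le\liminf_{\eta\to0}I(J;\widehat J)\le R_0. \qquad ∎$$

*Proof of Theorem 1(b).* Let $\mathcal N(\rho)=\mathbb E\,U\rho U^\dagger$, with complementary channel $\mathcal N^c$ and Choi state $\bar J=\mathbb EJ_U$. The entanglement-assisted capacity theorem [17] gives
$$C_{\rm EA}(0)=\max_\rho\big[H(\rho)+H(\mathcal N(\rho))-H(\mathcal N^c(\rho))\big]\ge2\log d-H(\bar J).\tag{12}$$
If (1) holds, the noiseless limit is reached at $R_0=H(\bar J)$, so $H(\mu)\le H(\bar J)$ by part (a). A mixture of pure states has entropy at most that of its weights, with equality only if the states are orthogonal. Hence $\mu$ is orthogonal.

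Conversely, suppose that orthogonal errors $E_s$ occur with probabilities $\mu_s$. Then $\mathcal N^c(\rho)_{st}=\sqrt{\mu_s\mu_t}\,\mathrm{Tr}(E_s\rho E_t^\dagger)$. This matrix always has diagonal $(\mu_s)$, and it is diagonal for $\rho=\mathbb 1/d$. By data processing,
$$H(\mu)-H(\mathcal N^c(\rho))=D\big(\mathcal N^c(\rho)\,\|\,\mathcal N^c(\mathbb 1/d)\big)\le\log d-H(\rho).$$
Together with (12), this gives $C_{\rm EA}(0)=2\log d-H(\mu)$. Time sharing between relay rates $0$ and $H(\mu)$ achieves (1). The reverse inequality follows, as in [1], from $I(M;B^nTS_0)\le I(M;B^nT)+nR_0$. ∎

### D. Quantum Link

We prove (6) by showing that one relay state can decode $p$ codewords that suffer the same errors.

By teleportation, an achievable entanglement-assisted classical rate $R$ gives entanglement-assisted quantum codes with $2\log N=nR-o(n)$ and fidelity tending to one. Let $M$ be the reference system, $T$ Bob's share of the entanglement, and $Y=B^nT$. Given $U^n=u$, the state before decoding is a product $\tau^u_{MY}\otimes\omega^u_W$. Let $\varepsilon(u)$ be the conditional infidelity.

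*1) Recycling the relay state.* This step follows [9]. Let $\widetilde{\mathcal D}:YW\to\widehat ME$ be an isometric extension of the decoder, and let $\widetilde{\mathcal D}^{-1}$ be a channel that inverts it on its range. By the gentle measurement lemma [17], some state $\xi^u_E$ satisfies
$$\big\|\widetilde{\mathcal D}(\tau^u\otimes\omega^u)-\Phi_{M\widehat M}\otimes\xi^u_E\big\|_1\le2\sqrt{\varepsilon(u)}.\tag{13}$$
Trace out $M$ in (13), apply $\widetilde{\mathcal D}^{-1}$, and trace out $Y$. This shows that the channel $\xi\mapsto\mathrm{Tr}_Y\widetilde{\mathcal D}^{-1}(\mathbb 1/N\otimes\xi)$ maps $\xi^u$ to within $2\sqrt{\varepsilon(u)}$ of $\omega^u$.

Bob applies this channel to $E$ after decoding. He thereby maps $\tau^u\otimes\omega^u$ to within $4\sqrt{\varepsilon(u)}$ of $\Phi\otimes\omega^u$, by an operation that does not depend on $u$. Repeating it $p$ times and averaging over $u$, he maps
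$$\Omega_{M^pY^pW}=\mathbb E\big[(\tau^{U^n})^{\otimes p}\otimes\omega^{U^n}\big]$$
to within $4p\sqrt{\mathbb E\varepsilon}$ of $\Phi^{\otimes p}$. For fixed $p$, this distance tends to zero as $n\to\infty$.

By entropy continuity and data processing,
$$pnR-o(n)\le I(M^p;Y^pW)_\Omega\le I(M^pT^p;B^{np})_\Omega+nR_0.\tag{14}$$
The last step uses two facts. First, $M^p$ is independent of $T^p$. Second, $\Omega$ is separable between $W$ and the other systems, so $H(W|M^pY^p)\ge0$ and $I(M^p;W|Y^p)\le\log\dim W$.

*2) Collective noise.* In the marginal of $\Omega$ on $M^pY^p$, the $i$th inputs of the $p$ codewords undergo $U_i^{\otimes p}$, independently for each $i$. As in [15], Schur–Weyl duality shows that the averaged output at position $i$ consists of a classical partition label $\lambda_i$, a system of dimension $f_{\lambda_i}$, and an uncorrelated maximally mixed system determined by the label. Therefore
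$$I(M^pT^p;B^{np})_\Omega\le\sum_{i=1}^n\big[H(\lambda_i)+2\,\mathbb E\log f_{\lambda_i}\big]\le n\log\sum_\lambda f_\lambda^2\le n\log p!\,.$$

Together with (14), this gives $R\le(R_0+\log p!)/p$ for every $p$. Take $p=\lfloor R_0\rfloor+1$ and use $(p!)^{1/p}\le(p+1)/2$. Then $R\le\log(p+1)\le\log(2+R_0)$, which proves (6). ∎

## V. Summary and Discussion

The value of a relay bit depends on the errors that the relay observes, and the average channel does not determine it. For entanglement-assisted communication over a classical link, the linear law of [1] holds at all rates precisely for orthogonal errors. For Haar errors,
$$-\log\log(9\log r)-4\;\le\;C_{\rm Q}(R_0)-\log\frac{R_0}d\;\le\;\frac52\qquad(2d\le R_0\le d^2),$$
$$-\log\log(2d)-7\;\le\;C^{\rm q}_{\rm Q}(R_0)-\frac12\log R_0\;\le\;1\qquad(1\le R_0\le d^2).$$
The lower bounds hold for every $\mu$, so Haar noise is the worst case up to these gaps. For qubits, the logarithmic upper bounds say little, and the failure of the linear law comes from Theorem 1.

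A continuous error alphabet is not essential. Inequality (10) and the argument of Section IV-D use only the $p$th moments of $\mu$. Hence the logarithmic bounds in (2) and (6) also hold for every unitary $(\lfloor R_0\rfloor+1)$-design, which can be chosen with finite support.

The exact Haar capacities remain open. We do not know whether the triple-logarithmic term in (5), or the double-logarithmic term in (7), is necessary. For small $r$, our bounds place $C_{\rm Q}$ between constant multiples of $r$ and $\min\{\sqrt r,\,r\log d\}$.
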